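# THE VARIANCE OF THE $\mathbb L_p$-ERROR OF MONOTONE ESTIMATORS, AND A PIVOT FOR THE SQUARED ERROR IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

The Gaussian limit law of the $\mathbb L_p$-error of a Grenander-type estimator involves the derivative of the unknown function and a universal constant $k_p$, defined as an integrated covariance. We ask whether the constant can be computed and the derivative avoided. For every $p\ge1$, we express $k_p$ by quadratures of Airy functions and prove that it is positive. For $p=2$ the expression reduces to Chernoff's variance and one further contour integral. The same two numbers give the asymptotic variance of the number of vertices of the concave majorant of Brownian motion with parabolic drift. We then consider equispaced regression with i.i.d. Gaussian errors, where the derivative of the regression function is bounded away from zero and Hölder of order greater than $1/2$. We prove that the standardized squared error $R_n$ of the monotone least squares estimator and its number $D_n$ of steps satisfy $(2R_n-D_n)/\sqrt{3D_n}\to\mathcal N(0,1)$. In that model, this gives an asymptotically exact confidence ball with no tuning parameter.

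**1. Introduction.** Let $\hat\lambda_n$ estimate a monotone function $\lambda$ on $[0,1]$ by the slope of the concave majorant, or convex minorant, of an estimator of its primitive. Asymptotic normality of its global error was studied by Groeneboom [6], Groeneboom, Hooghiemstra and Lopuhaä [9] and Kulikov and Lopuhaä [11] for densities, and by Durot [3] for regression. Durot [4] treats a general model in which the noise is close to a Brownian motion or bridge run with a clock $L$. Under the assumptions of her Theorem 2, and for $1\le p<5/2$,

$$n^{1/6}\Big(n^{p/3}\int_0^1|\hat\lambda_n-\lambda|^p-m_p\Big)\to\mathcal N(0,\sigma_p^2),\tag{1}$$

where $m_p=\mathbb E|X(0)|^p\int_0^1|4\lambda'L'|^{p/3}$ and $\sigma_p^2=8k_p\int_0^1|4\lambda'L'|^{2(p-1)/3}L'$. Here, $W$ being a standard two-sided Brownian motion,

$$X(a)=\arg\max_u\{W(u)-(u-a)^2\},\qquad k_p=\int_0^\infty\operatorname{cov}(|X(0)|^p,|X(a)-a|^p)\,da .$$

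Two obstacles stand between (1) and its use. The first is $k_p$. Moments of $X(0)$ are known Airy integrals (Janson [10]), but we know of no published evaluation of $k_p$. The variance constant in Groeneboom's central limit theorem for the number of jumps of $X$ is of the same nature: [8] reports $0.986$ from an unstable numerical scheme and $1.029$ from simulation. The second obstacle is that, when $\lambda$ is unknown, the functional $m_p$ of $\lambda'$ has to be estimated with an error $o(n^{-1/6})$.

In this paper we ask whether the limit law can be made free of unevaluated and unknown quantities. We first obtain a formula for $k_p$, which for $p=2$ reads

$$k_2=\frac29\,\mathbb EX(0)^2-\frac{2^{-2/3}}3\,\kappa ,$$

with $\kappa$ a single Airy integral. We also evaluate Groeneboom's constant, and the covariance between the squared error and the number of jumps. It turns out that $\kappa$ cancels in the variance of the one combination of these two quantities that has mean zero. Our main statistical result, Theorem 3, exploits this in Gaussian regression with a smooth, strictly monotone mean: the number of steps of the estimator supplies both the centering and the scaling of its squared error.

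We start from the Markov description of $X$ due to Groeneboom [7]. Frachebourg and Martin [5] computed the two-point law of this process, viewed as a solution of the Burgers equation, and studied its large-distance clustering. Menon and Srinivasan [12] wrote its generator in terms of $1/\mathrm{Ai}$ and $(\log\mathrm{Ai})''$, and pointed out the underlying Riccati equation and a resemblance to inverse scattering. Our observation is that the generator is conjugate to a Darboux transform of the Airy operator, so that the classical commutation method [2] solves it. For Theorem 3 we use the identification of the number of steps with a divergence, due to Meyer and Woodroofe [13]. The ratio of the two limiting means already appears in [8].

Section 2 states the results and Section 3 applies them. Sections 4, 5 and 6 contain the proofs of the three theorems.

**2. Main results.** It is convenient to rescale $X$ by setting

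$$V(a)=2^{1/3}X(2^{-1/3}a)-a .\tag{2}$$

Let $-\omega_1>-\omega_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$, and let

$$\theta(\ell)=\sum_{j\ge1}e^{-\omega_j\ell}\quad(\ell>0),\qquad g(x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-ivx}}{\mathrm{Ai}(iv)}\,dv .$$

Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is locally Lipschitz with a polynomially bounded derivative. For such $\varphi$, put $\check\varphi(x)=\varphi(-x)$ and

$$d_\varphi(x)=e^{x^3/3}\int_0^\infty[\varphi(x+\ell)-\varphi(x)]\,g(x+\ell)\,\theta(\ell)\,d\ell .$$

THEOREM 1. (i) *For admissible $\varphi,\chi$ and all $a\ge0$,*

$$\operatorname{cov}\big(\varphi(V(0)),\chi(V(a))\big)=-\iint_{u+v<-a}d_{\check\varphi}(u)\,d_\chi(v)\,du\,dv .\tag{3}$$

(ii) *Let $p\ge1$ and $e_p(x)=\int_{-\infty}^xd_\varphi(u)\,du$, where $\varphi=|\cdot|^p$. Then*

$$k_p=-2^{-(2p+1)/3}\int_{\mathbb R}e_p(x)e_p(-x)\,dx\qquad\text{and}\qquad k_p>0 .$$

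(iii) *For $p\ge1$, as $a\to\infty$,*

$$\operatorname{cov}(|X(0)|^p,|X(a)-a|^p)=-\exp\{-a^3/6+O(a)\}.$$

Thus the limit in (1) is never degenerate, although the covariance that defines $k_p$ is eventually negative.

For $p=2$ the multiple integral collapses. Let $\mu=\mathbb EV(0)^2=2^{2/3}\mathbb EX(0)^2$ and

$$\kappa=-\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{(z+3\mu)\log\mathrm{Ai}(z)}{\mathrm{Ai}(z)^2}\,dz ,$$

where the logarithm is continuous along the axis and real at $0$. Let $Q_t=\int_0^tV(a)^2\,da$, and let $N_t$ be the number of jumps of $V$ in $(0,t]$. It is known [8] that $\mathbb EN_t=4\mu t=4\,\mathbb EQ_t$.

THEOREM 2. *The covariance matrix of $t^{-1/2}(Q_t,N_t)$ converges, as $t\to\infty$, to*

$$\Sigma=\frac{\mu}{9}\begin{pmatrix}8&8\\8&44\end{pmatrix}-\frac{\kappa}{3}\begin{pmatrix}4&12\\12&32\end{pmatrix}.$$

*In particular, $t^{-1}\operatorname{var}(4Q_t-N_t)\to12\mu$.*

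Let $k_N$ be the limiting variance, per unit length, of the number of jumps of $X$; this is the constant called $k_2$ in [8]. By (2), $k_2=2^{-8/3}\Sigma_{11}$ and $k_N=2^{1/3}\Sigma_{22}$, which gives the following.

COROLLARY 1. *One has*

$$k_2=\frac29\,\mathbb EX(0)^2-\frac{2^{-2/3}}3\kappa\qquad\text{and}\qquad k_N=64\,k_2-\frac{40}9\,\mathbb EX(0)^2 .$$

The trapezoidal rule with unit step reproduces the known value $\mathbb EX(0)^2\approx0.26356$ and gives

$$\kappa\approx0.11505,\qquad k_2\approx0.03441,\qquad k_N\approx1.031 .$$

The last value agrees with the simulation in [8]. These decimals are not certified, and no proof uses them.

We now turn to the regression model

$$y_i=\lambda_i+\sigma\varepsilon_i,\qquad\lambda_i=\lambda(i/n),\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent standard Gaussian variables. Both $\lambda$ and $\sigma$ may depend on $n$, subject to the following assumption.

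(R) There are $s\in(1/2,1]$ and $0<c_0<C_0$, independent of $n$, such that for all $t,x\in[0,1]$,

$$c_0\le-\lambda'(t)/\sigma\le C_0,\qquad|\lambda'(t)-\lambda'(x)|\le C_0\sigma|t-x|^s .$$

The increasing case follows by a change of sign. Let $(\hat\lambda_1,\dots,\hat\lambda_n)$ be the nonincreasing least squares fit and $D_n$ the number of its distinct values. Set

$$R_n=\sigma^{-2}\sum_{i=1}^n(\hat\lambda_i-\lambda_i)^2,\qquad\tau_n=(n/2)^{1/3}\int_0^1|\lambda'(t)/\sigma|^{2/3}\,dt .$$

THEOREM 3. *Assume* (R). *Then, in distribution,*

$$\tau_n^{-1/2}\big(R_n/2-\mu\tau_n,\ D_n-4\mu\tau_n\big)\to\mathcal N(0,\Sigma),\tag{4}$$

*and*

$$\frac{2R_n-D_n}{\sqrt{3D_n}}\to\mathcal N(0,1).\tag{5}$$

The first coordinate of (4) is the discrete counterpart of (1) for $p=2$. Some assumption such as (R) is needed for (5): if $\lambda$ is constant, then $R_n$ is conditionally chi-square with $D_n$ degrees of freedom [15], and $R_n/D_n$ tends to $1$ instead of $1/2$. We prove Theorem 3 only for Gaussian errors, because the mean and the moments of $D_n$ are handled by Gaussian integration by parts.

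**3. Applications.**

3.1. *Goodness-of-fit tests.* Theorems 1 and 2 concern only the limit process. They therefore evaluate $\sigma_p^2$ in all four models of [4]: random censorship, Poisson process, regression and density. In the Poisson and density models, $L'=\lambda$. So if $\lambda=\lambda_0$ satisfies the assumptions of [4], including $\inf\lambda_0>0$, then

$$\frac{n^{1/6}\Big(n^{2/3}\int(\hat\lambda_n-\lambda_0)^2-\mathbb EX(0)^2\int|4\lambda_0'\lambda_0|^{2/3}\Big)}{\Big(8k_2\int|4\lambda_0'\lambda_0|^{2/3}\lambda_0\Big)^{1/2}}\to\mathcal N(0,1).$$

By Corollary 1, this test statistic is calibrated by one-dimensional integrals alone.

3.2. *A confidence ball in regression.* Let $\hat\sigma^2=n^{-1}\sum_i(y_i-\hat\lambda_i)^2$, and let $z_{1-\alpha}$ be the standard Gaussian quantile of order $1-\alpha$.

COROLLARY 2. *Uniformly over all $(\lambda,\sigma)$ that satisfy* (R) *with given $s,c_0,C_0$,*

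$$\mathbb P\Big(\sum_{i=1}^n(\hat\lambda_i-\lambda_i)^2\le\frac{\hat\sigma^2}2\big(D_n+z_{1-\alpha}\sqrt{3D_n}\big)\Big)\to1-\alpha .$$

PROOF. By (4), $R_n=O_{\mathbb P}(n^{1/3})$, so the Cauchy–Schwarz inequality gives $\hat\sigma^2/\sigma^2=1+O_{\mathbb P}(n^{-1/3})$. Replacing $\sigma$ by $\hat\sigma$ thus changes $R_n$ by $O_{\mathbb P}(1)$, which does not affect (5). Uniformity holds because $(\lambda,\sigma)$ may depend on $n$. □

The ball is computed from the fit and its residuals only. It does not require knowledge of $s$, $c_0$ or $C_0$.

**4. Proof of Theorem 1.** We use the following result of Groeneboom [7, Theorem 4.1 and Corollaries 3.3, 3.4], restated in [8, Theorems 2.1, 2.2 and 2.4] and written here in the scale (2). The function $g$ is positive and decays faster than any exponential at $+\infty$. The process $V$ is stationary and Markov, with marginal density $g(x)g(-x)$. It has finitely many jumps on bounded intervals, decreases at unit speed between them, and jumps from $x$ to $x+\ell$ at rate

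$$2\ell\,\theta(\ell)\,\frac{g(x+\ell)}{g(x)}\,d\ell,\qquad\ell>0 .\tag{6}$$

On the imaginary axis, let $\psi=1/\mathrm{Ai}$ and $w=\mathrm{Ai}'/\mathrm{Ai}$. The Airy equation and the Hadamard product of $\mathrm{Ai}$ give

$$w'=z-w^2,\qquad w(z)=w(0)+\int_0^\infty(e^{-z\ell}-1)\theta(\ell)\,d\ell .\tag{7}$$

The function $\theta$ is $O(\ell^{-3/2})$ at $0$ and decays exponentially. Hence $|w(z)|\le C(1+|z|)$, and all derivatives of $w$ are polynomially bounded. Moreover,

$$|\mathrm{Ai}(iv)|\sim(2\sqrt\pi)^{-1}|v|^{-1/4}\exp(\sqrt2\,|v|^{3/2}/3),\qquad|v|\to\infty,\tag{8}$$

so $g$ belongs to the Schwartz space $\mathcal S$.

For $z\in i\mathbb R$, write $\hat F(z)=\int e^{zx}F(x)\,dx$, so that $\hat g=\psi$. We use the symmetric bilinear form

$$[F,G]=\int F(-x)G(x)\,dx=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\hat F\hat G\,dz ,$$

for which $[g,g]=1$. Define four operators on $\mathcal S$ by

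$$H_0F=-F'-x^2F,\qquad KF(x)=\int_0^\infty2\ell\theta(\ell)F(x+\ell)\,d\ell,$$

$$AF(x)=(x+w(0))F(x)+\int_0^\infty[F(x+\ell)-F(x)]\theta(\ell)\,d\ell,\qquad BF=AF-2xF .$$

By (7), they act on $\hat F$ as $z-\partial_z^2$, $-2w'$, $\partial_z+w$ and $-\partial_z+w$, respectively. With $H=H_0+K$, the equation $w'=z-w^2$ and an integration by parts yield

$$AB=H_0,\qquad BA=H,\qquad Ag=0,\qquad[F,BG]=[AF,G].\tag{9}$$

The operator $H_0$ extends to the generator of the semigroup on $\mathbb L_2(\mathbb R)$ given by

$$S_tF(x)=F(x-t)\exp\Big(-\int_{x-t}^xy^2\,dy\Big)=F(x-t)\,e^{-t(x-t/2)^2-t^3/12}.$$

Its norm is at most $e^{-t^3/12}$. For $F\in\mathcal S$, the map $t\mapsto S_tF$ is smooth with values in $\mathcal S$, and each seminorm of $S_tF$ is at most a polynomial in $t$ times $e^{-t^3/12}$. Since $K$ is bounded on $\mathbb L_2$, adding it to this generator defines a strongly continuous semigroup $T_a$.

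LEMMA 1. *If $\chi g\in\mathbb L_2$, then $g(x)\,\mathbb E[\chi(V(a))\mid V(0)=x]=T_a(\chi g)(x)$ for almost every $x$.*

PROOF. We may assume $\chi\ge0$. By (9), $Hg=0$, so the total jump rate at $x$ is $Kg/g=g'/g+x^2$. Starting from $x$, the probability of no jump before time $t$ is therefore $S_tg(x)/g(x)$. Along a path with $k$ jumps, the ratios of values of $g$ in this expression and in (6) telescope. Hence

$$g(x)\,\mathbb E[\chi(V(a))\mathbb 1_{N_a=k}\mid V(0)=x]=\int_{0<t_1<\dots<t_k<a}S_{t_1}KS_{t_2-t_1}\cdots KS_{a-t_k}(\chi g)(x)\,dt .$$

The sum over $k$ is the Dyson–Phillips series of $T_a$. □

LEMMA 2. *For $G\in\mathcal S$ and $a\ge0$,*

$$T_aG=[g,G]\,g-\int_a^\infty BS_tAG\,dt .$$

PROOF. Let $G_a=G+\int_0^aBS_tAG\,dt$. This is a continuously differentiable curve in $\mathcal S$. By (9),

$$AG_a=AG+\int_0^aH_0S_tAG\,dt=S_aAG ,$$

so $HG_a=BS_aAG=\partial_aG_a$. Uniqueness in the Cauchy problem gives $G_a=T_aG$.

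The limit $G_\infty$ exists in $\mathcal S$ and satisfies $AG_\infty=0$, that is, $\hat G_\infty'=-w\hat G_\infty$. It is thus a multiple of $g$. Since $[g,BF]=[Ag,F]=0$ for every $F\in\mathcal S$, we have $[g,G_\infty]=[g,G]$, which identifies the multiple. □

• *Step* 1: *the covariance formula.* By Lemma 2 and (9), for $F,G\in\mathcal S$,

$$[F,T_aG]-[g,F][g,G]=-\int_a^\infty[AF,S_tAG]\,dt .\tag{10}$$

Both sides are continuous for the norm $\|F\|_2+\|xF\|_2+\|F'\|_2$, in which $\mathcal S$ is dense. So (10) extends to $F=\check\varphi g$ and $G=\chi g$. By Lemma 1, its left side is then the covariance in (3). Subtracting $\chi Ag=0$ from $A(\chi g)$ shows that

$$A(\chi g)(x)=e^{-x^3/3}d_\chi(x).$$

Finally, for $f_1,f_2\in\mathbb L_2$,

$$[f_1,S_tf_2]=\int f_1(u)f_2(v)e^{(u^3+v^3)/3}\,du,\qquad\text{where }v=-t-u .$$

This proves (i), the integral being absolutely convergent by the bound on $\|S_t\|$.

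Integrate (3) over $a>0$, and use $\max(-u-v,0)=\int\mathbb 1_{u<x}\mathbb 1_{v<-x}\,dx$. Together with (2), this gives the formula in (ii).

• *Step* 2: *positivity.* From now on $\varphi=|\cdot|^p$. The variance of $t^{-1/2}\int_0^t\varphi(V(a))\,da$ tends to a positive multiple of $k_p$. Take $t$ an integer and condition on $V(0),\dots,V(t)$. By the Markov property, this variance is at least

$$\mathbb E\operatorname{var}\Big(\int_0^1\varphi(V(a))\,da\ \Big|\ V(0),V(1)\Big).\tag{11}$$

Consider the event that there is exactly one jump in $(0,1)$, at time $u$. On it, $(V(0),V(1),u)$ has a positive density on $\{(x,y,u):y>x-1,\ 0<u<1\}$, and the integral in (11) equals

$$\int_{x-u}^x\varphi+\int_y^{y+1-u}\varphi .$$

If (11) vanished, this would not depend on $u$, so that $\varphi(x-u)=\varphi(y+1-u)$ throughout that set. Then $\varphi$ would be constant, which is false. Hence $k_p>0$.

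• *Step* 3: *the sign at large lags.* Let $f=A(\varphi g)$. For $x\le-2$,

$$f(x)=\int_x^\infty(|y|^p-|x|^p)\,g(y)\,\theta(y-x)\,dy .$$

The integrand is negative on $(x,|x|)$, and the interval $(0,1)$ contributes at most $-ce^{-\omega_1|x|}$. The contribution of $y>|x|$ is smaller than any exponential in $|x|$. So there are $x_0$ and $c>0$ such that $f(x)\le-ce^{-\omega_1|x|}$ for all $x\le-x_0$.

In the double integral in (3), the integrand is therefore positive where $u,v\le-x_0$. The square $[-a/2-1/a,-a/2]^2$ alone contributes at least $\exp\{-a^3/12-O(a)\}$. On the line $u+v=-t$,

$$(u^3+v^3)/3=-t^3/12-t(u-v)^2/4 .$$

If $t\ge4x_0$ and $\max(u,v)>-x_0$, then $|u-v|\ge t/2$. By the Cauchy–Schwarz inequality, this part of the domain contributes $O(e^{-a^3/8})$. The whole integral is $O(e^{-a^3/12})$ by (10). The covariance thus equals $-\exp\{-a^3/12+O(a)\}$, and (iii) follows from (2). □

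**5. Proof of Theorem 2.** Write

$$\langle u\rangle=\frac1{2\pi i}\int_{-i\infty}^{i\infty}u(z)\psi(z)^2\,dz .$$

Then $\langle1\rangle=1$. As in [10], integration by parts gives $\langle u'\rangle=2\langle wu\rangle$ when $u$ and $u'$ are polynomially bounded. Taking $u=w$ yields $\langle z\rangle=3\langle w^2\rangle$.

Let $P_1=x^2g$ and $P_2=Kg$. Their transforms are $(2w^2-z)\psi$ and $(2w^2-2z)\psi$. Since $\mu=[g,P_1]$, we obtain

$$\langle w^2\rangle=-\mu,\qquad\langle z+3\mu\rangle=0,\qquad[g,P_2]=4\mu .\tag{12}$$

• *Step* 1: *reduction to a Poisson equation.* Set $(Z_1,Z_2)=(Q_t,N_t)$. The compensator of $N_t$ is $\int_0^t(P_2/g)(V(a))\,da$. By (6), for $\chi\ge0$, the sum of $\chi(V(a))$ over the jump times in a unit interval has mean $[g,K(\chi g)]=[P_2,\chi g]$. Conditioning at the earlier of two times and using Lemma 1, we get

$$\mathbb EZ_iZ_j=4\mu t\,\mathbb 1_{i=j=2}+\int_0^t(t-a)\big([P_i,T_aP_j]+[P_j,T_aP_i]\big)\,da .$$

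Let $F_i=P_i-[g,P_i]g$. By Lemma 2, $[P_i,T_aP_j]-[g,P_i][g,P_j]=[F_i,T_aF_j]$, and this is integrable in $a$.

Suppose $G_j\in\mathcal S$ solves $HG_j=F_j$. Then Lemma 2 gives $\int_0^\infty T_aF_j\,da=[g,G_j]g-G_j$. Since $[F_i,g]=0$ and $[F_i,G_j]=[AG_i,AG_j]$, it follows that

$$t^{-1}\operatorname{cov}(Z_i,Z_j)\to4\mu\,\mathbb 1_{i=j=2}-2\,[AG_i,AG_j].\tag{13}$$

• *Step* 2: *solution of the equation.* On transforms, $A(u\psi)=u'\psi$ and $H(u\psi)=(-u''+2wu')\psi$. Let $u_1=\log\mathrm{Ai}$. Let $u_2$ be a primitive of $-J\,\mathrm{Ai}^2$, where

$$J(z)=\int_{-i\infty}^z(\zeta+3\mu)\psi(\zeta)^2\,d\zeta .$$

Then

$$-u_1''+2wu_1'=3w^2-z,\qquad-u_2''+2wu_2'=z+3\mu .\tag{14}$$

By (12), $J$ vanishes at both ends of the axis, so by (8), $J\,\mathrm{Ai}^2$ is polynomially bounded. By (14), so are all derivatives of $u_1$ and $u_2$. Hence $u_1\psi$ and $u_2\psi$ are Schwartz functions. Comparing (14) with $\hat F_1=(2w^2-z-\mu)\psi$ and $\hat F_2=(2w^2-2z-4\mu)\psi$, we may take

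$$\hat G_1=\big(\tfrac23u_1-\tfrac13u_2\big)\psi,\qquad\hat G_2=\big(\tfrac23u_1-\tfrac43u_2\big)\psi .$$

• *Step* 3: *evaluation.* Let $b_{ij}=\langle u_i'u_j'\rangle$. By (12), $b_{11}=-\mu$. Integrating by parts and using (14),

$$b_{12}=\langle(z+3\mu)u_1\rangle=-\kappa .$$

For $b_{22}$, note that $\mathrm{Ai}^2=(w'\mathrm{Ai}^2)'$ and $(z+3\mu)w'=\{(z+3\mu)w-u_1\}'$. Two integrations by parts give

$$b_{22}=\frac1{2\pi i}\int\mathrm{Ai}^2J^2\,dz=-\frac2{2\pi i}\int(z+3\mu)w'J\,dz=2\langle(z+3\mu)^2w\rangle-2\langle(z+3\mu)u_1\rangle .$$

The first term on the right equals $2\langle z+3\mu\rangle=0$, so $b_{22}=2\kappa$. Substituting in (13),

$$\Sigma_{11}=-\tfrac29(4b_{11}-4b_{12}+b_{22})=\tfrac89\mu-\tfrac43\kappa,$$

$$\Sigma_{12}=-\tfrac29(4b_{11}-10b_{12}+4b_{22})=\tfrac89\mu-4\kappa,$$

$$\Sigma_{22}=4\mu-\tfrac29(4b_{11}-16b_{12}+16b_{22})=\tfrac{44}9\mu-\tfrac{32}3\kappa .$$

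Finally, $16\Sigma_{11}-8\Sigma_{12}+\Sigma_{22}=12\mu$. □

**6. Proof of Theorem 3.** We may assume $\sigma=1$ and $\varepsilon_i=W(i)-W(i-1)$. The positive constants $C,c$ may change from line to line and do not depend on $n$ or $\lambda$. Put $h=n^{-1/3}$.

For $a\in\mathbb R$, let $U(a)=\#\{i:\hat\lambda_i\ge a\}$ and $U_0(a)=\#\{i:\lambda_i\ge a\}$. For $0\le k\le n$, let

$$\delta_a(k)=\sum_{i\le U_0(a)}(\lambda_i-a)-\sum_{i\le k}(\lambda_i-a)\ \ge0 .$$

By the switching relation [4, (8)], $U(a)$ is the greatest maximizer of

$$k\mapsto W(k)-W(U_0(a))-\delta_a(k).$$

Denote the maximum by $M(a)$ and set $r(a)=\delta_a(U(a))$. For a Borel set $I$, let $R(I)=2\int_Ir(a)\,da$, and let $D(I)$ be the number of distinct fitted values in $I$. Then $D(\mathbb R)=D_n$. Also $R(\mathbb R)=R_n$, as is seen by summing over $i$ the identity

$$(\hat\lambda_i-\lambda_i)^2=2\int(a-\lambda_i)(\mathbb 1_{\hat\lambda_i\ge a}-\mathbb 1_{\lambda_i\ge a})\,da .$$

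Call $a$ *central* if $\lambda(1)+h\log^2n\le a\le\lambda(0)-h\log^2n$. For such $a$, let

$$\gamma(a)=|\lambda'(\lambda^{-1}(a))|,\qquad\beta(a)=(2\gamma(a))^{1/3}.$$

A change of variable shows that the integral of $n^{1/3}/\beta(a)$ over the central range is $\tau_n+O(\log^2n)$.

LEMMA 3. *For all $a\in\mathbb R$ and $x\ge1$,*

$$\mathbb P(|U(a)-U_0(a)|>xn^{2/3})+\mathbb P(M(a)+r(a)>2x^2n^{1/3})\le Ce^{-cx^3}.$$

*Moreover, the integral of $\mathbb E[M(a)+r(a)]$ over the noncentral values of $a$ is $O(\log^2n)$.*

PROOF. Let $M^*(a)=\max_k\{W(k)-W(U_0(a))-\delta_a(k)/2\}$. Evaluating at $k=U(a)$ gives $M+r\le2M^*$. Let $j=|k-U_0(a)|$, and let $b$ be the distance from $a$ to $[\lambda(1),\lambda(0)]$. By (R),

$$\delta_a(k)\ge cj(j-1)/n+bj .$$

Apply the bound $\mathbb P(\sup_{|u|\le t}W(u)>y)\le2e^{-y^2/(2t)}$ on each range $2^lxn^{2/3}<j\le2^{l+1}xn^{2/3}$, $l\ge0$. Outside an event of probability $Ce^{-cx^3}$, the process defining $M^*$ is then negative for all $j>xn^{2/3}$. The same bound on the range $j\le xn^{2/3}$ completes the proof of the first claim.

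In particular, $\mathbb EM^*\le Cn^{1/3}$. If $b>0$, comparison with a Brownian motion with drift $-b/2$ gives $\mathbb EM^*\le1/b$. If $b\ge1$, then also

$$\mathbb EM^*\le\sum_{j\ge1}\mathbb E(W(j)-bj/2)_+\le Ce^{-b^2/8}.$$

Integrating these three bounds proves the second claim. □

LEMMA 4. *For every interval $I$,*

$$\mathbb ED(I)=\int_I\mathbb E[M(a)+r(a)]\,da .$$

*If $I$ has length $h$, then $\mathbb ED(I)^4+\mathbb ER(I)^4\le C$.*

PROOF. By monotone convergence we may assume $I$ bounded. Define a Lipschitz vector field $F$ of the variable $\varepsilon\in\mathbb R^n$ by

$$F_i=\int_I(\mathbb 1_{\hat\lambda_i\ge a}-\mathbb 1_{\lambda_i\ge a})\,da .$$

Almost everywhere, the Jacobian of the least squares fit is the operator that averages over its constant blocks [13]. The Jacobian $\nabla F$ is thus the orthogonal projection on the span of the indicators of those blocks whose value lies in $I$. Its trace and its squared Hilbert–Schmidt norm both equal $D(I)$. Moreover,

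$$\sum_i\varepsilon_iF_i=\int_I[W(U(a))-W(U_0(a))]\,da=\int_I[M(a)+r(a)]\,da .$$

Stein's identity gives the first claim.

Continuity of the Gaussian divergence [14, Proposition 1.5.4] states that, with $C$ independent of the dimension,

$$\Big\|\sum_i\varepsilon_iF_i-\operatorname{tr}\nabla F\Big\|_4\le C\big(\big\|\,|F|\,\big\|_4+\big\|\,|\nabla F|_{\rm HS}\big\|_4\big).$$

By Minkowski's inequality, the Euclidean norm of $F$ satisfies $|F|\le\int_I|U(a)-U_0(a)|^{1/2}da$. If $I$ has length $h$, Lemma 3 therefore bounds the fourth moments of $|F|$, of $\sum_i\varepsilon_iF_i$ and of $R(I)$. Hence $\|D(I)\|_4\le C+C\|D(I)\|_4^{1/2}$. As $D(I)\le n$ is bounded, the result follows. □

LEMMA 5. *Uniformly over central $a$,*

$$h\,\mathbb Er(a)=\frac{\mu}{\beta(a)}+o(n^{-1/6}),\qquad h\,\mathbb EM(a)=\frac{3\mu}{\beta(a)}+o(n^{-1/6}).$$

PROOF. Write $\gamma,\beta,U_0$ for the values at $a$, and consider the standard Brownian motion

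$$W_a(u)=h\,[W(U_0+n^{2/3}u)-W(U_0)] .$$

Let $M^0$ be the maximum of $W_a(u)-\gamma u^2/2$ over $\mathbb R$, attained at $u^0$, and let $r^0=\gamma(u^0)^2/2$. Brownian scaling gives $\mathbb Er^0=\mu/\beta$. By [8, Lemma 2.4] and scaling, $\mathbb EM^0=3\,\mathbb Er^0$.

Consider the window of indices $i=U_0+n^{2/3}u$ with $|u|\le\log n$. On it, (R) gives

$$n^{1/3}(a-\lambda_i)=\gamma u+O(n^{-s/3}\log^2n),\qquad h\,\delta_a(i)=\gamma u^2/2+O(n^{-s/3}\log^3n).\tag{15}$$

By Lemma 3 and its Brownian analogue, restricting the two maxima to the window changes them by $O(n^{-1})$ in $\mathbb L_2$. The largest oscillation of $W$ over the unit intervals of $[0,n]$ is $O(\log n)$ in $\mathbb L_2$. Hence

$$\|hM(a)-M^0\|_2=O(n^{-s/3}\log^3n),\tag{16}$$

which proves the claim on $M$, since $s>1/2$.

The variable $r$ is not a Lipschitz function of the path, so we express its mean through $M$. Let

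$$Y=\sum_{i\text{ in the window}}(a-\lambda_i)\varepsilon_i,\qquad Y^0=\int_{-\log n}^{\log n}\gamma u\,dW_a(u).$$

Almost everywhere, $\partial M(a)/\partial\varepsilon_i=\mathbb 1_{i\le U(a)}-\mathbb 1_{i\le U_0}$. Gaussian integration by parts gives

$$\mathbb E[M(a)Y]=\mathbb E\sum_{i\text{ in the window}}(a-\lambda_i)(\mathbb 1_{i\le U(a)}-\mathbb 1_{i\le U_0})=\mathbb Er(a)+O(n^{-1}).$$

Indeed, the sum lies between $0$ and $r(a)$, and it equals $r(a)$ when $U(a)$ is in the window. Likewise, by the Cameron–Martin formula,

$$\mathbb E[M^0Y^0]=\mathbb E\big[\gamma\min(|u^0|,\log n)^2/2\big]=\mathbb Er^0+O(n^{-1}).$$

Now $\|Y^0\|_2=O(\log^{3/2}n)$, and $\|Y-Y^0\|_2=O(n^{-s/3}\log^3n)$ by (15). With (16) and Lemma 3, this yields $h\,\mathbb Er(a)-\mathbb Er^0=O(n^{-s/3}\log^5n)$. □

We now prove the theorem. Let $a_j=\lambda(0)-h\log^2n-jh$ and $I_j=(a_j-h,a_j]$ for $0\le j<J_n$, where $J_n$ is as large as possible subject to all these cells being central. Fix $\mathbf c=(c_1,c_2)\in\mathbb R^2$ and set

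$$\xi_j=c_1R(I_j)/2+c_2D(I_j).$$

• *Step* 1: *centering.* By Lemmas 3 and 4, the complement of the cells contributes $O(\log^2n)$ to the means of the nonnegative quantities $R_n$ and $D_n$. By Lemmas 4 and 5,

$$\sum_j\mathbb E\xi_j=(c_1+4c_2)\mu\tau_n+o(n^{1/6}).$$

Since $\tau_n$ is of order $n^{1/3}$, (4) will follow once we show that

$$\tau_n^{-1/2}\sum_j(\xi_j-\mathbb E\xi_j)\to\mathcal N(0,\mathbf c^\top\Sigma\mathbf c).\tag{17}$$

• *Step* 2: *localization.* Let $\mathcal F_{j,x}$ be generated by the $\varepsilon_i$ with $|i-U_0(a_j)|\le xn^{2/3}$. Define $\tilde\xi_j$ like $\xi_j$, but with the maximization defining $U$ restricted to $|k-U_0(a_j)|\le xn^{2/3}$; here $D(I_j)$ is read as the number of jumps of $U$ in $I_j$. Then $\tilde\xi_j$ is $\mathcal F_{j,x}$-measurable.

By monotonicity of $U$, we have $\tilde\xi_j=\xi_j$ as soon as $U(a_j)$ and $U(a_j-h)$ both lie in this range. By Lemma 3, this fails with probability at most $\pi_x=Ce^{-cx^3}$. Truncate $\tilde\xi_j$ at the levels $\pm\pi_x^{-1/4}$. By Lemma 4, the truncated variable is within $C\pi_x^{1/4}$ of $\xi_j$ in $\mathbb L_2$. Hence

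$$\|\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j,x}]\|_2\le Ce^{-cx^3},\qquad x\ge1.\tag{18}$$

For large $n$ we have $|U_0(a_j)-U_0(a_k)|\ge c|j-k|n^{2/3}$. Taking $x$ a small multiple of $|j-k|$ in (18), we get

$$|\operatorname{cov}(\xi_j,\xi_k)|\le Ce^{-c|j-k|^3}.\tag{19}$$

• *Step* 3: *the local limit.* Let $j=j_n$ satisfy $\log n\le j\le J_n-\log n$. Suppose $\gamma(a_j)\to\gamma$, and put $\beta=(2\gamma)^{1/3}$. Realize the errors so that $W_{a_j}$ is one fixed Brownian motion $\tilde W$ for all $n$. By (15), Lemma 3 and the argmax theorem, for each fixed $b$,

$$n^{-2/3}\{U(a_j-bh)-U_0(a_j)\}\to\Xi(b):=\arg\max_u\{\tilde W(u)-\gamma u^2/2+bu\}$$

in probability. By Brownian scaling, we can write $\Xi(b)=b/\gamma+(\beta/\gamma)V(b/\beta)$ for a copy $V$ of the process (2). Then (15) gives

$$h\,r(a_j-bh)\to\frac\gamma2\Big(\Xi(b)-\frac b\gamma\Big)^2=\frac{V(b/\beta)^2}\beta$$

in probability. Fix $k\in\mathbb Z$. By the moment bounds of Lemma 3, $R(I_{j+k})/2$ converges in $\mathbb L_1$ to the integral of $V^2$ over $(k/\beta,(k+1)/\beta]$.

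Let $\nu_k$ be the number of jumps of $V$ in that interval. Divide $[k,k+1]$ into $q$ equal parts. With probability tending to one, $b\mapsto U(a_j-bh)$ changes on every part on which $\Xi$ changes. As $q\to\infty$, the number of such parts tends almost surely to $\nu_k$. Therefore $\mathbb P(D(I_{j+k})<\nu_k)\to0$, and so $\mathbb E(\nu_k-D(I_{j+k}))_+\to0$. On the other hand, by Lemmas 4 and 5,

$$\mathbb ED(I_{j+k})\to4\mu/\beta=\mathbb E\nu_k .$$

It follows that $D(I_{j+k})\to\nu_k$ in $\mathbb L_1$. By the fourth moment bounds of Lemma 4, both convergences hold in $\mathbb L_2$.

• *Step* 4: *the variance.* By Step 3, (19) and Theorem 2, along any such sequence $j_n$,

$$\sum_k\operatorname{cov}(\xi_j,\xi_k)\to\mathbf c^\top\Sigma\mathbf c/\beta .$$

As $\gamma(a_j)$ stays in $[c_0,C_0]$, a subsequence argument shows that

$$\sum_k\operatorname{cov}(\xi_j,\xi_k)=\mathbf c^\top\Sigma\mathbf c/\beta(a_j)+o(1)$$

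uniformly over $\log n\le j\le J_n-\log n$. The remaining indices contribute $O(\log n)$ by (19). By (R), the Riemann sum $\sum_j1/\beta(a_j)$ equals $\tau_n(1+o(1))$. Hence

$$\tau_n^{-1}\operatorname{var}\Big(\sum_j\xi_j\Big)\to\mathbf c^\top\Sigma\mathbf c .$$

• *Step* 5: *normality.* If this limit is zero, (17) is immediate. Otherwise, let $\xi_j'=\mathbb E[\xi_j\mid\mathcal F_{j,\log n}]$. By (18), $\sum_j(\xi_j-\xi_j')\to0$ in $\mathbb L_2$. The $\xi_j'$ have bounded third moments and are $q$-dependent with $q=O(\log n)$.

Theorem 2.6 of [1] concerns centered $q$-dependent variables $\eta_j$ whose sum has unit variance. It bounds the Kolmogorov distance between the law of this sum and $\mathcal N(0,1)$ by $75(10q+1)^2\sum_j\mathbb E|\eta_j|^3$. For the normalized $\xi_j'$, this bound is $O(n^{-1/6}\log^2n)$. This proves (17), and hence (4).

Finally, take $\mathbf c=(4,-1)$. The centerings cancel, and Theorem 2 gives $\tau_n^{-1/2}(2R_n-D_n)\to\mathcal N(0,12\mu)$. Since $3D_n/\tau_n\to12\mu$ in probability, (5) follows. □
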